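# Deciding What to Learn from Posterior Samples: Tight Regret and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent can choose its own learning target by solving a rate-distortion problem whose source is its posterior. In practice, it solves this problem for $Z$ posterior samples, a step that existing regret guarantees do not cover. We ask how large $Z$ must be. Suppose there are $K$ actions and some action distribution is near-optimal with probability about $1/N$ in most environments. We prove a regret bound for Blahut-Arimoto satisficing Thompson sampling (BLASTS), as implemented, in which sampling contributes $O(T\sqrt{N\log K/Z})$ over $T$ periods. The bound allows arbitrary dependence among actions, and no symmetric agent acting on $Z$ samples can improve this term. For the uniform-prior Bernoulli bandit on which BLASTS was first evaluated, we find an exact threshold in the many-armed limit, at $Z\approx 2.14\sqrt T\log K$. Below it, BLASTS does no better than random play. Above it, BLASTS is Bayes-optimal up to logarithmic factors.

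## 1 Introduction

When actions vastly outnumber time periods, an agent cannot expect to find the best one and must aim for something more modest. Russo & Van Roy (2022) showed that a hand-crafted *satisficing* action can serve this purpose. Arumugam & Van Roy (2021a) automated the choice. In every period, their BLASTS agent computes a target action that optimally trades information against squared regret, and then acts by probability matching.

The agent they analyze differs from the agent they run. The first compresses its exact posterior. The second compresses the empirical distribution of $Z$ posterior samples, with $Z=64$ in their experiments. The difference matters most where satisficing is most needed. Among very many untried actions, a few will look good in many of the samples by chance. The empirical target favors these, and the next period's samples favor others. Such an agent may never return to anything it has tried.

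This raises a question about the cost of automation: *how many environments must an agent imagine for its chosen target to be worth pursuing?* The closest previous result bounds the error of the empirical rate-distortion function once the empirical posterior is accurate in total variation (Arumugam & Van Roy, 2021b). That can require as many samples as there are environments, and it does not bound regret. To our knowledge, no regret bound was known for the sampled algorithm.

We give three results. The first is a regret bound for BLASTS with finitely many samples and iterations, which needs only logarithmically many of each in the number of actions. The second shows that its dependence on $Z$ is optimal among all symmetric sample-based agents. The third locates the exact number of samples at which BLASTS begins to learn in the many-armed Bernoulli bandit, and shows that it learns at a near-optimal rate as soon as that number is exceeded by any fixed factor.

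Section 2 recalls the Blahut-Arimoto algorithm, and Section 3 formulates the problem. Section 4 describes the agent and our method. Sections 5 and 6 state the results. Related work and all proofs are in the appendix.

## 2 Background

Logarithms are natural, and $h$ denotes binary entropy. Consider a source $\mathcal E$, a set $\mathcal A$ of $K\ge2$ outputs, a distortion function $d$, and a multiplier $\beta>0$. For a distribution $q$ on $\mathcal A$, write
$$w_a(e)=\exp(-\beta d(a,e)),\qquad W_q(e)=\sum_a q(a)w_a(e).$$

**Fact 1** (Blahut, 1972). *The minimum of $\mathbb I(\mathcal E;\tilde A)+\beta\,\mathbb E[d(\tilde A,\mathcal E)]$ over channels equals $\min_q\mathbb E[-\log W_q(\mathcal E)]$.*

Now let the source be uniform on $e_1,\dots,e_Z$, and set $\hat F(q)=\frac1Z\sum_z\log W_q(e_z)$. The Blahut-Arimoto algorithm starts from the uniform distribution $q_0$ and iterates
$$q_{j+1}(a)=\frac1Z\sum_{z=1}^Z\frac{q_j(a)w_a(e_z)}{W_{q_j}(e_z)}.\tag{1}$$
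Its convergence rate follows from a classical argument of Arimoto (1972), recalled in Appendix B.

**Fact 2.** *For all $q$ and $J\ge1$, $\hat F(q)-\hat F(q_J)\le(\log K)/J$.*

## 3 Sequential Decision-Making & Covered Priors

### 3.1 Problem Formulation

An environment $\mathcal E$ is drawn from a known prior. In period $t=0,1,\dots$, the agent selects $A_t\in\mathcal A$ using its history $H_t$ and independent randomness. It receives an observation whose conditional law depends only on $(A_t,\mathcal E)$, and this determines a reward $R_{t+1}\in[0,1]$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $H_t$.

Let $\bar r(a,e)$ be the mean reward, $R_\star(e)=\max_a\bar r(a,e)$, and $\Delta(a,e)=R_\star(e)-\bar r(a,e)$. As in Arumugam & Van Roy (2021a), the distortion is $d=\Delta^2$. Performance is measured by
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=0}^{T-1}\Delta(A_t,\mathcal E).$$

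### 3.2 Covered Priors

For $N\ge1$ and $\delta\in[0,1/2]$, call the prior **$(N,\delta)$-covered** if there is a distribution $p$ on $\mathcal A$ such that
$$G=\{e:W_p(e)\ge1/N\}\quad\text{satisfies}\quad\mathbb P(\mathcal E\notin G)\le\delta.$$
The agent is not given $p$, $N$ or $\delta$.

The number $N$ is an effective number of actions. Every prior is $(K,0)$-covered. If some $p$ puts mass at least $1/n$ on the $\beta^{-1/2}$-optimal actions of every environment, then the prior is $(3n,0)$-covered, however large $K$ is. Finally, if $L$ is the minimal loss in Fact 1, Markov's inequality shows that the prior is $(e^{L/\delta},\delta)$-covered for each $\delta\in(0,1/2]$.

## 4 Approach

### 4.1 BLASTS with Finitely Many Samples

We study Algorithm 1 of Arumugam & Van Roy (2021a) without modification. Given $(\beta,Z,J)$, it does the following in each period.

1. Draw $e_1,\dots,e_Z$ independently from $\mathbb P_t(\mathcal E\in\cdot)$.
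2. Run $J$ iterations of (1) to obtain $\hat q=q_J$.
3. Draw $A_t\sim\hat q$.

The original description passes a uniformly chosen $e_z$ through the final channel. By (1), this gives the same action distribution.

### 4.2 A Shadow Learner

The analysis of exact BLASTS uses the fact that the optimal loss decreases in expectation, together with a bound on the information ratio. Here, the target being pursued does not minimize that loss, and the information ratio can be of order $K$.

We instead measure progress through an auxiliary learner that watches BLASTS and never acts. It starts from $\mu_0=p$ and moves toward each played action by an amount that increases with the reward:
$$\mu_{t+1}=\frac{\mu_t+\eta(1+R_{t+1})\mathbf 1_{A_t}}{1+\eta(1+R_{t+1})}.$$
Here $\mathbf 1_{a}$ is the point mass at $a$, and $\eta>0$ is used only in the analysis. Define
$$\Phi_t=\mathbf 1\{\mathcal E\in G\}\,\frac{\log W_{\mu_t}(\mathcal E)}{1+R_\star(\mathcal E)},\qquad \sigma(a,e)=\frac{1+\bar r(a,e)}{1+R_\star(e)}.$$
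We will show that regret incurred by BLASTS forces $\Phi_t$ to rise, while its total rise is at most $\log N$.

## 5 Regret Analysis

Fix an $(N,\delta)$-covered prior, and set
$$\xi=\frac{\log K}{J}+h(\delta),\qquad\zeta=\xi+\sqrt{\frac{\log N+\xi}{\beta}}.$$
The first lemma limits overfitting. Although $\hat q$ may depend on the samples in a complicated way, the executed action is only one of $K$ possibilities.

**Lemma 1.** *For every bounded function $g\ge0$ determined by $H_t$,*
$$\mathbb E_t[g(A_t,\mathcal E)]\ge\mathbb E_t\Big[\frac1Z\sum_z\log\big(1+g(A_t,e_z)\big)\Big]-\frac{\log K}{Z}.$$

The second says that, on its own samples, BLASTS competes with any distribution computed from the history.

**Lemma 2.** *For every action distribution $\mu$ determined by $H_t$ and every $c\ge0$,*
$$\mathbb E\Big[\frac1Z\sum_{z:e_z\in G}\frac{\sigma(A_t,e_z)\,w_{A_t}(e_z)}{W_\mu(e_z)+c}\Big]\ge\mathbb P(\mathcal E\in G)-cN-\zeta.$$

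Together they control the shadow learner. Sampling costs it $(\log K)/Z$ per period.

**Lemma 3.** *For all $\eta>0$ and $t\ge0$,*
$$\mathbb E[\Phi_{t+1}-\Phi_t]\ge\frac\eta2\,\mathbb E\big[\mathbf 1\{\mathcal E\in G\}\Delta(A_t,\mathcal E)\big]-3\eta^2N-\eta\zeta-\frac{\log K}{Z}.$$

Summing over time gives our first main result.

**Theorem 1.** *For all $\beta>0$, all $Z,J,T\ge1$, and every $(N,\delta)$-covered prior, BLASTS satisfies*
$$\mathrm{Regret}(T)\le7\sqrt{NT\Big(\log N+\frac{T\log K}{Z}\Big)}+2T\sqrt{\frac{\log N+\xi}{\beta}}+3T\xi.$$

The same bound holds for $\gamma$-discounted regret with $T$ replaced by $1/(1-\gamma)$. Indeed, discounted regret is the average of $\mathrm{Regret}(T)$ over a geometric horizon with that mean, and the bound is concave in $T$.

We next show that the sampling term is necessary. Call an agent **symmetric and sample-based** if its action distribution depends only on $t$ and the $K\times Z$ table $(\bar r(a,e_z))$ of fresh posterior samples, and permuting the rows permutes that distribution accordingly. This class contains BLASTS for every $\beta$ and $J$, with any function of $\Delta$ as the distortion.

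**Theorem 2.** *Let $N\ge2$, $Z,T\ge1$ and $M\ge4T^8$ be integers, and let $K=NM$. There is a prior on $K$-armed Bernoulli bandits, under which exactly $K/N$ actions are always optimal, such that every symmetric sample-based agent has*
$$\mathrm{Regret}(T)\ge\frac T8\min\Big\{1,\sqrt{\frac{N\log M}{8Z}}\Big\}.$$

Such priors are $(N,0)$-covered for every $\beta$. Taking $\beta$ and $J$ large in Theorem 1 therefore gives matching bounds.

**Corollary 1.** *Suppose also that $M\ge N$ and $Z\le T\log K/\log N$. Over priors with at least $K/N$ optimal actions, the minimax regret of symmetric sample-based agents is between $1/32$ and $15$ times*
$$T\min\Big\{1,\sqrt{\frac{N\log K}{Z}}\Big\},$$
*and BLASTS attains the upper bound.*

The restriction on agents matters. A designer who knows that good actions are plentiful can fix a small random subset in advance and evade Theorem 2. The theorem measures the cost of deriving the target from the samples alone.

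## 6 Independent Bernoulli Bandits

We now analyze the first experimental setting of Arumugam & Van Roy (2021a): $K$ Bernoulli arms with independent uniform means $\theta_a$. We take $\beta=T$. In the many-armed limit, the Bayes-optimal regret is of order $\sqrt T$ (Berry et al., 1997). Define
$$\Lambda(s)=\log\int_0^1\exp\big(se^{-Tx^2}\big)dx,\qquad\Lambda^*(u)=\sup_s\{su-\Lambda(s)\},$$
$$m_j=(j+1)\int_0^1(1-x)^je^{-Tx^2}dx,\qquad Z_\star=\frac{\log K}{\Lambda^*(m_1)}.$$

As $K\to\infty$, $m_j$ is the posterior mean of $w_a$ for an arm with $j$ successes and no failures. By Cramér's theorem, the luckiest untried arm has sample mean about $v$, where $\Lambda^*(v)=(\log K)/Z$. So $Z_\star$ is the sample size at which one real success looks as good as the best imagined luck. This single comparison decides the behavior over the whole horizon.

**Theorem 3.** *Fix $T\ge2$, $\beta=T$ and $\rho\in[0,\infty]$. Let $K\to\infty$ with $J/\log K\to\infty$ and $Z/Z_\star\to\rho$.*

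*(a) If $\rho<1$, the probability that BLASTS ever repeats an arm tends to zero, and $\mathrm{Regret}(T)\to T/2$.*

*(b) If $\rho>1$, then $\limsup_K\mathrm{Regret}(T)\le C_\rho\sqrt T\log^4T$, where $C_\rho$ depends only on $\rho$.*

*(c) As $T\to\infty$, $Z_\star/(\sqrt T\log K)\to c_\star\approx2.14$, where*
$$\frac1{c_\star}=\frac{\sqrt\pi}2\max_{s\ge0}\Big\{2s-\sum_{k\ge1}\frac{s^k}{k!\sqrt k}\Big\}.$$

Part (b) does not follow from Theorem 1. Just above the threshold, the agent still overvalues untried arms by a factor of nearly two, so its target is a poor approximation of the exact one. The proof identifies the limiting overfitted agent and analyzes it directly.

## 7 Conclusion

An agent that derives its target from posterior samples can overfit to them. We have shown that the resulting worst-case regret is of order $T\sqrt{N\log K/Z}$, and that in the many-armed Bernoulli bandit the effect is all-or-nothing.

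Some questions remain. Theorem 3 takes $K\to\infty$ first, so it does not describe the transition at moderate $K$, and we have not optimized its logarithmic factor. In structured problems such as linear bandits, $N$ can be exponential in the dimension. There, Theorem 1 does not replace the information-ratio bounds known for the exact algorithm.

## References

- Arimoto, S. (1972). An algorithm for computing the capacity of arbitrary discrete memoryless channels. *IEEE Trans. Inf. Theory*.
- Arumugam, D. and Van Roy, B. (2021a). Deciding what to learn: A rate-distortion approach. *ICML*. arXiv:2101.06197.
- Arumugam, D. and Van Roy, B. (2021b). The value of information when deciding what to learn. *NeurIPS*. arXiv:2110.13973.
- Arumugam, D., Kumar, S., Gummadi, R., and Van Roy, B. (2024). Satisficing exploration for deep reinforcement learning. arXiv:2407.12185.
- Berry, D., Chen, R., Zame, A., Heath, D., and Shepp, L. (1997). Bandit problems with infinitely many arms. *Ann. Statist.*
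- Blahut, R. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Trans. Inf. Theory*.
- Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. *Ann. Appl. Probab.*
- Chaudhuri, A. R. and Kalyanakrishnan, S. (2018). Quantile-regret minimisation in infinitely many-armed bandits. *UAI*.
- Chen, F., Foster, D., Han, Y., Qian, J., Rakhlin, A., and Xu, Y. (2024). Assouad, Fano, and Le Cam with interaction. *NeurIPS*.
- Cover, T. (1984). An algorithm for maximizing expected log investment return. *IEEE Trans. Inf. Theory*.
- de Heide, R., Cheshire, J., Ménard, P., and Carpentier, A. (2021). Bandits with many optimal arms. *NeurIPS*.
- Hanneke, S. and Wang, K. (2024). A complete characterization of learnability for stochastic noisy bandits. arXiv:2410.09597.
- Harrison, M. and Kontoyiannis, I. (2008). Estimation of the rate-distortion function. *IEEE Trans. Inf. Theory*.
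- Narendra, K. and Thathachar, M. (1989). *Learning Automata: An Introduction*. Prentice Hall.
- Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Palaiyanur, H. and Sahai, A. (2008). On the uniform continuity of the rate-distortion function. *ISIT*.
- Russo, D. and Van Roy, B. (2022). Satisficing in time-sensitive bandit learning. *Math. Oper. Res.*
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Valdettaro, F., Jayasekera, I. S., Zhang, K. W., Faisal, A. A., and Li, Y. (2026). Implicit Thompson sampling via imagined rewards. arXiv:2612.44909.
- Yang, Y., Eckstein, S., Nutz, M., and Mandt, S. (2023). Estimating the rate-distortion function by Wasserstein gradient descent. arXiv:2310.18908.
- Zhu, Y. and Nowak, R. (2020). On regret with multiple best arms. *NeurIPS*.

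## Appendix A. Related Work

The closest work is that of Arumugam & Van Roy (2021b). They observe that BLASTS uses the plug-in estimator, which Harrison & Kontoyiannis (2008) proved consistent, and they adapt an error bound of Palaiyanur & Sahai (2008). That bound requires a discrete set of environments and depends on its size and on the smallest action gap. The same estimator is used in deep reinforcement learning by Arumugam et al. (2024). Yang et al. (2023) bound the sample complexity of rate-distortion estimation under squared Euclidean distortion. These guarantees concern estimation error rather than regret. Valdettaro et al. (2026) bound regret under a different budget, the number of imagined rewards used to approximate one Thompson sample. Their bounds grow polynomially in $K$.

Our covering condition is a soft, Bayesian version of the maximin volume of Hanneke & Wang (2024) and the fractional covering number of Chen et al. (2024). When $p$ is known, subsampling from it gives regret $\sqrt{NT}$ up to logarithms (Chaudhuri & Kalyanakrishnan, 2018; Zhu & Nowak, 2020; see also de Heide et al., 2021). That rate is not new. Our contribution is the number of samples with which BLASTS attains it.

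Several proof ingredients have known sources. The reading of (1) as log-optimal investment is from Cover (1984). The shadow learner is a variant of the linear reward-inaction automaton (Narendra & Thathachar, 1989). Lemma 1 is a selection-bias inequality in the spirit of Russo & Zou (2016), and the shifted denominators in Lemma 3 resemble implicit exploration (Neu, 2015). The truncation in Lemma 5 follows Chatterjee & Diaconis (2018).

## Appendix B. Regret Analysis

**Proof of Fact 2.** Let $P^q_z(a)=q(a)w_a(e_z)/W_q(e_z)$. A maximizer $q^*$ of $\hat F$ is a fixed point of (1). By convexity of relative entropy,
$$D(q^*\|q_{j+1})\le\frac1Z\sum_zD(P_z^{q^*}\|P_z^{q_j})=D(q^*\|q_j)-\big(\hat F(q^*)-\hat F(q_j)\big).$$
Jensen's inequality gives $\hat F(q_{j+1})-\hat F(q_j)\ge D(q_{j+1}\|q_j)\ge0$. Sum the display over $j<J$ and use $D(q^*\|q_0)\le\log K$. ∎

**Proof of Lemma 1.** Let $\bar g(a)=\mathbb E_t[g(a,\mathcal E)]$ and $Y_a=\sum_z[\log(1+g(a,e_z))-\bar g(a)]$. By independence of the samples,
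$$\mathbb E_te^{Y_a}=\big((1+\bar g(a))e^{-\bar g(a)}\big)^Z\le1.$$
Hence $\mathbb E_tY_{A_t}\le\log\mathbb E_t\sum_ae^{Y_a}\le\log K$. Since $A_t$ and $\mathcal E$ are independent given $H_t$, we have $\mathbb E_t\bar g(A_t)=\mathbb E_tg(A_t,\mathcal E)$. ∎

Because rewards lie in $[0,1]$, we have $1/\sigma\le1+\Delta$ and $\sigma=1-\Delta/(1+R_\star)$. Therefore
$$e^{-\Delta}\le\sigma\le1-\Delta/2.\tag{2}$$

**Proof of Lemma 2.** Write $\hat W_z=W_{\hat q}(e_z)$, and let $\sum_G$ denote a sum over those $z$ with $e_z\in G$. Let $\hat\delta$ be the fraction of samples outside $G$, and put $\hat\xi=(\log K)/J+h(\hat\delta)$. Unconditionally, each sample has the prior law. So $\mathbb E\hat\delta\le\delta$, and $\mathbb E\hat\xi\le\xi$ by concavity.

For any action distribution $\nu$, apply Fact 2 to $q=(1-\hat\delta)\nu+\hat\delta\hat q$. Bounding $W_q$ below by its first part on $G$ and by its second part off $G$ gives
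$$\frac1Z\sum\nolimits_G\log\frac{W_\nu(e_z)}{\hat W_z}\le\hat\xi.$$
On $G$ we have $W_p\ge1/N$. Hence $W_\mu+c\le(1+cN)W_\nu$ there, for $\nu=(\mu+cNp)/(1+cN)$. Using this $\nu$, and then $\nu=p$, gives
$$\frac1Z\sum\nolimits_G\log\frac{W_\mu(e_z)+c}{\hat W_z}\le cN+\hat\xi,\qquad\frac1Z\sum\nolimits_G\log\frac1{\hat W_z}\le\log N+\hat\xi.\tag{3}$$

Let $P_z(a)=\hat q(a)w_a(e_z)/\hat W_z$. Since $\sum_aP_z(a)e^{\beta\Delta(a,e_z)^2}=1/\hat W_z$, Jensen's inequality gives
$$\sum_aP_z(a)\Delta(a,e_z)\le\sqrt{\beta^{-1}\log(1/\hat W_z)}.$$
Now use $x\ge1+\log x$, Jensen's inequality, and (2):
$$\begin{aligned}\sum_a\hat q(a)\frac{\sigma(a,e_z)w_a(e_z)}{W_\mu(e_z)+c}&\ge1+\log\frac{\hat W_z}{W_\mu(e_z)+c}+\log\sum_aP_z(a)\sigma(a,e_z)\\&\ge1+\log\frac{\hat W_z}{W_\mu(e_z)+c}-\sqrt{\beta^{-1}\log(1/\hat W_z)}.\end{aligned}$$
Apply $\frac1Z\sum_G$ and take expectations. The result follows from (3) and concavity of the square root. ∎

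**Proof of Lemma 3.** Abbreviate $V=W_{\mu_t}(\mathcal E)$, $w=w_{A_t}(\mathcal E)$ and $y=\eta(1+R_{t+1})\le2\eta$. Since $x/(1+x)\le\log(1+x)\le x$ and $w\le1$,
$$\log\frac{W_{\mu_{t+1}}(\mathcal E)}V=\log\Big(1+\frac{yw}V\Big)-\log(1+y)\ge y\Big(\frac w{V+2\eta}-1\Big).$$
Given $(H_t,A_t,\mathcal E)$, the mean of $y/(1+R_\star)$ is $\eta\sigma(A_t,\mathcal E)$. Define
$$g(a,e)=\eta\,\mathbf 1\{e\in G\}\frac{\sigma(a,e)w_a(e)}{W_{\mu_t}(e)+2\eta}.$$
The upper bound in (2) then yields
$$\mathbb E[\Phi_{t+1}-\Phi_t]\ge\mathbb E\,g(A_t,\mathcal E)-\eta\,\mathbb P(\mathcal E\in G)+\frac\eta2\,\mathbb E\big[\mathbf 1\{\mathcal E\in G\}\Delta(A_t,\mathcal E)\big].$$
On $G$, we have $\log(1+g)\ge g/(1+g)\ge\eta\sigma w_a/(W_{\mu_t}+3\eta)$. Lemma 1, followed by Lemma 2 with $c=3\eta$, gives
$$\mathbb E\,g(A_t,\mathcal E)\ge\eta\big(\mathbb P(\mathcal E\in G)-3\eta N-\zeta\big)-\frac{\log K}Z.$$
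Combine the last two displays. ∎

**Proof of Theorem 1.** We have $\Phi_T\le0$ and $\Phi_0\ge-\log N$. Let $B=\log N+T(\log K)/Z$. Sum Lemma 3 over $t<T$, and bound the regret off $G$ by $T\delta$:
$$\mathrm{Regret}(T)\le\frac{2B}\eta+6\eta NT+2T\zeta+T\delta.$$
Take $\eta=\sqrt{B/(3NT)}$, and use $4\sqrt3\le7$ and $\delta\le h(\delta)\le\xi$. ∎

**Proof of Theorem 2.** Let $\epsilon=\frac12\min\{1,\sqrt{N\log M/(8Z)}\}$. Split the arms into $M$ groups of size $N$. Independently in each group, one uniformly chosen arm has mean $\frac12+\epsilon$ and the others have mean $\frac12$. The groups remain independent under every posterior.

Consider a history of length $t<T$ in which no group has been visited twice, and fix a visited group. As a function of the location of that group's good arm, the likelihood of its one observation has prior mean at least $1/4$ and prior variance at most $\epsilon^2/N$. So the $\chi^2$-divergence of the group's posterior from its prior is at most $16\epsilon^2/N$. The likelihood ratio of its $Z$ posterior samples, relative to prior samples, therefore has second moment at most
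$$\exp(16Z\epsilon^2/N)\le\sqrt M.$$

If this group's samples were drawn from the prior instead, it would be exchangeable with the $M-t$ unvisited groups. A symmetric agent would then select it with probability at most $1/(M-t+1)\le2/M$. By the Cauchy-Schwarz inequality, the actual probability is at most $(2/\sqrt M)^{1/2}\le T^{-2}$.

A union bound over at most $T^2/2$ pairs of periods shows that, with probability at least $1/2$, no group is ever revisited. Each play in an unvisited group has conditional expected regret $\epsilon(1-1/N)\ge\epsilon/2$. Hence $\mathrm{Regret}(T)\ge T\epsilon/4$. ∎

## Appendix C. The Bernoulli Threshold

Write $x_a=1-\theta_a$ and $\omega_a=e^{-Tx_a^2}$. Under the prior, $\omega_a$ has mean $m_0$ and cumulant generating function $\Lambda$. It has no atom at its maximum, so $\Lambda^*$ increases continuously from $0$ to $\infty$ on $[m_0,1)$.

Let $\kappa=\lim(\log K)/Z=\Lambda^*(m_1)/\rho$. We assume $\kappa<\infty$, so that $Z\to\infty$, except where $\rho=0$ is treated in Section C.2. Let $v\ge m_0$ solve $\Lambda^*(v)=\kappa$.

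### C.1 The Many-Armed Limit

Fix a history in which arms $1,\dots,k$ have been played. A *reduced distribution* $\pi=(\pi_0,\dots,\pi_k)$ gives probability $\pi_b$ to each played arm $b$ and total probability $\pi_0$ to untried arms. Put $S=\sum_{b=1}^k\pi_b\omega_b$.

Let $\mathcal U$ be the set of functions $u$ of $(\omega_1,\dots,\omega_k)$, with values in $[m_0,1]$, such that $\mathbb E_t\Lambda^*(u)\le\kappa$. Define
$$\Psi(\pi)=\sup_{u\in\mathcal U}\mathbb E_t\log(\pi_0u+S).$$
Here $u$ represents the apparent payoff of well-chosen untried arms. It need not be constant, because the agent can select arms that are lucky in exactly those samples where the played arms are poor.

The set $\mathcal U$ is convex, and hence so is the set of pairs $(\pi,\pi_0u+S)$. In particular, $\Psi$ is concave.

**Lemma 4.** *For each $\pi$, the supremum is attained by some $u$ satisfying*
$$u=\Lambda'(\lambda/W),\qquad W=\pi_0u+S,\qquad\mathbb E_t\Lambda^*(u)=\kappa,$$
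*for a constant $\lambda\ge0$. As functions of $S$, $W$ is nondecreasing and $u$ is nonincreasing. Also $\mathbb E_tu\le v$. If $\pi$ maximizes $\Psi$, then:*

*(i) $\mathbb E_t[\omega_b/W]\le1$ for each played arm $b$, with equality if $\pi_b>0$. If $\pi_0>0$, then $\mathbb E_t[u/W]=1$.*

*(ii) If $b\ge1$ and $\pi_b>0$, then $\mathbb E_t\omega_b\ge v$.*

*Proof.* For $\lambda,s\ge0$ with $s+\pi_0>0$, the equation $W=s+\pi_0\Lambda'(\lambda/W)$ has a unique positive solution, because its right side is positive, bounded and nonincreasing in $W$. The solution is nondecreasing in $s$ and continuous in $\lambda$. At $s=S$, it lies in $[e^{-T},1]$.

With $u=\Lambda'(\lambda/W)$, the quantity $\mathbb E_t\Lambda^*(u)$ is continuous in $\lambda$, vanishes at $\lambda=0$, and is at least $\Lambda^*(\Lambda'(\lambda))$, which tends to infinity. Choose $\lambda$ to make it equal $\kappa$.

If $\kappa=0$, then $\mathcal U=\{m_0\}$. Otherwise $\lambda>0$, and Fenchel's inequality gives, for every $u'\in\mathcal U$,
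$$\lambda\,\mathbb E_t[u'/W]\le\kappa+\mathbb E_t\Lambda(\lambda/W)=\lambda\,\mathbb E_t[u/W].\tag{4}$$
So $u$ is optimal, by concavity of the logarithm. Jensen's inequality gives $\mathbb E_tu\le v$.

Now let $\pi$ maximize $\Psi$. First-order optimality gives $\mathbb E_t[W'/W]\le1$ for every achievable payoff $W'$, including $\omega_b$, $u$ and the constant $v$. The $\pi$-average of the left sides for $u,\omega_1,\dots,\omega_k$ equals one, which proves (i).

The arms are independent under the posterior, and $1/W$ is nonincreasing in $\omega_b$. So, for any event $D$ determined by the other arms, Chebyshev's association inequality gives
$$\mathbb E_t[\omega_b\mathbf 1_D/W]\le\mathbb E_t[\omega_b]\,\mathbb E_t[\mathbf 1_D/W].\tag{5}$$
Taking $D$ to be the sure event and using $\mathbb E_t[1/W]\le1/v$ proves (ii). ∎

**Lemma 5.** *Let $\hat\pi$ be the reduced form of $\hat q$. As $K\to\infty$, the distance from $\hat\pi$ to $\arg\max\Psi$ tends to zero in probability.*

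*Proof.* A subscript $z$ denotes evaluation in sample $e_z$. We have
$$0\le\log w_a(e_z)-\log\omega_{a,z}\le2T(1-R_\star(e_z)),$$
and the right side has mean at most $2T/(K-k+1)$. By Fact 2, $\hat q$ therefore maximizes
$$\frac1Z\sum_z\log\sum_aq(a)\omega_{a,z}\tag{6}$$
up to $o_P(1)$. Let $\hat\Psi(\pi)$ be the maximum of (6) over $q$ with reduced form $\pi$. Both $\hat\Psi$ and $\Psi$ are $e^T$-Lipschitz in $\ell_1$ on a fixed simplex. It thus suffices to show that $\hat\Psi(\pi)\to\Psi(\pi)$ in probability for each $\pi$.

Take $u,W,\lambda$ from Lemma 4. Given the samples of the played arms, the entries $\omega_{a,z}$ of untried arms are independent with the prior law. Below, $a$ ranges over untried arms.

*Upper bound.* By concavity of the logarithm,
$$\hat\Psi(\pi)\le\frac1Z\sum_z\log W_z+\pi_0\max_a\frac1Z\sum_z\frac{\omega_{a,z}-u_z}{W_z}.$$
For fixed $s>0$, Chernoff's inequality, a union bound and the law of large numbers give
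$$\max_a\frac1Z\sum_z\frac{\omega_{a,z}}{W_z}\le\frac{\kappa+\mathbb E_t\Lambda(s/W)}s+o_P(1).$$
If $\kappa>0$, take $s=\lambda$ and use (4). If $\kappa=0$, let $s\downarrow0$. In both cases the leading term becomes $\mathbb E_t[u/W]$, so $\hat\Psi(\pi)\le\Psi(\pi)+o_P(1)$.

*Lower bound.* If $\kappa=0$, spread $\pi_0$ uniformly over the untried arms and apply the law of large numbers. Otherwise, fix $\lambda'\in(0,\lambda)$, let $u'=\Lambda'(\lambda'/W)$, and choose $\kappa'$ with $\mathbb E_t\Lambda^*(u')<\kappa'<\kappa$. Put
$$L_a=\exp\sum_z\Big(\frac{\lambda'\omega_{a,z}}{W_z}-\Lambda\Big(\frac{\lambda'}{W_z}\Big)\Big),\qquad\tilde L_a=L_a\mathbf 1\{L_a\le e^{\kappa'Z}\}.$$
Under the conditional law tilted by $L_a$, the entries $\omega_{a,z}$ are independent with means $u'_z$. Moreover, $\log L_a$ is then a sum of bounded independent terms with means $\Lambda^*(u'_z)$. So the tilted probability of $L_a>e^{\kappa'Z}$ is $o_P(1)$.

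Consequently, the conditional means of $\tilde L_a$ and $\tilde L_a\omega_{a,z}$ are $1-o_P(1)$ and $u'_z-o_P(1)$, uniformly in $z$. Their second moments are at most $e^{\kappa'Z}=o(K)$. Averaging over the $K-k$ conditionally independent arms gives
$$\frac1Z\sum_z\Big|\frac{\sum_a\tilde L_a\omega_{a,z}}{\sum_a\tilde L_a}-u'_z\Big|=o_P(1).$$
Spreading $\pi_0$ in proportion to $\tilde L_a$ therefore yields $\hat\Psi(\pi)\ge\mathbb E_t\log(\pi_0u'+S)-o_P(1)$. Let $\lambda'\uparrow\lambda$. ∎

Label arms in order of first play. There are finitely many relabeled histories of length less than $T$, and by symmetry each determines the reduced action law of BLASTS. Every sequence $K\to\infty$ has a subsequence along which all these laws converge. By Lemma 5 and convexity of $\arg\max\Psi$, each limit maximizes the corresponding $\Psi$.

Call any agent that always plays a maximizer of $\Psi$ a *limit agent*. Since $\mathbb E R_\star\to1$, regret along the subsequence converges to the expected number of failures of a limit agent. It therefore suffices to analyze limit agents.

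### C.2 Proof of Theorem 3(a) and (c)

For $0<\rho<1$, we have $v>m_1$. An arm played once has $\mathbb E_t\omega_b\le m_1$, so by Lemma 4(ii) it is never played again. Every play is then of a new arm and fails with probability $1/2$.

For $\rho=0$, we have $Kx^Z\to\infty$ for every $x\in(0,1)$. So, with probability tending to one, some untried arm has $x_a\le x$ in every sample, and the maximum of (6) tends to zero. The reduction to (6) holds for any $Z$, so its value at $\hat q$ also tends to zero. For $k\ge1$, that value is at most
$$-(1-\hat\pi_0)\frac1Z\sum_z\Big(1-\max_{b\le k}\omega_{b,z}\Big).$$
The terms of the average are independent positive variables with a common law that does not depend on $K$. The average is thus bounded away from zero in probability, and $\hat\pi_0\to1$. This proves (a).

For (c), substitute $x=y/\sqrt T$. Then $\sqrt T\,m_j\to(j+1)\sqrt\pi/2$ and, locally uniformly in $s$,
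$$\sqrt T\,\Lambda(s)\to\Lambda_\infty(s)=\int_0^\infty\big(e^{se^{-y^2}}-1\big)dy=\frac{\sqrt\pi}2\sum_{k\ge1}\frac{s^k}{k!\sqrt k}.$$
The function $\Lambda_\infty$ is strictly convex, and its derivative increases from $\sqrt\pi/2$ to $\infty$ on $[0,\infty)$. By convexity,
$$\sqrt T\,\Lambda^*(u_T)\to\Lambda_\infty^*(y)\quad\text{whenever}\quad\sqrt T\,u_T\to y\in[\sqrt\pi/2,\infty).\tag{7}$$
Taking $u_T=m_1$ proves (c). ∎

### C.3 Proof of Theorem 3(b)

Implicit constants depend only on $\rho$. By enlarging $C_\rho$, we may assume that $T$ is large. Since $\Lambda^*(v)=\Lambda^*(m_1)/\rho$ with $\rho>1$, (7) shows that $v/m_1$ stays bounded away from one. Also $m_1/m_2\to2/3$. So there is $\alpha\in(0,1/10]$, depending only on $\rho$, with
$$v\le(1-6\alpha)m_1,\qquad m_1\le\tfrac45(1-\alpha)m_2.$$
Set
$$\ell=\log T,\qquad\epsilon=\sqrt{\ell/T},\qquad k_0=\Big\lceil\frac{4\ell}{\alpha^2m_1}\Big\rceil,\qquad n_0=\Big\lceil5\Big(\frac{108}\alpha\Big)^2\sqrt T\,\ell^{5/2}\Big\rceil.$$
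Note that $k_0=O(\sqrt T\ell)$.

For a set $I$ of played arms, write $\pi_I=\sum_{b\in I}\pi_b$ and $S_I=\sum_{b\in I}\pi_b\omega_b$. Lemma 4(i) gives $\pi_I=\mathbb E_t[S_I/W]$.

**Step 1: two reference sets.** For $j=1,2$, let $\mathcal B_j$ consist of the first $k_0$ arms observed to succeed in all of their first $j$ plays. Once $\mathcal B_j$ is complete, let $D_j$ be the event that the average of $\omega_b$ over $\mathcal B_j$ is at least $(1-\alpha)m_j$.

Let $\varphi_j(s)$ be the posterior mean of $e^{-s\omega_b}$ after $j$ straight successes. Consider the product of $\mathbb E_t[e^{-s\omega_b}]/\varphi_j(s)$ over the current members of $\mathcal B_j$. It is a martingale, because each factor enters with value one and only the played arm's posterior changes. The posterior is a product measure, and $\varphi_j(s)\le\exp(-m_j(1-e^{-s}))$. The usual Chernoff calculation therefore gives
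$$\mathbb P(\mathcal B_j\text{ is complete at time }t,\ D_j^c)\le e^{-\alpha^2k_0m_j/2}\le T^{-2}.\tag{8}$$
When $\mathcal B_j$ is complete, averaging Lemma 4(i) over it gives
$$\mathbb E_t[\mathbf 1_{D_j}/W]\le\frac1{(1-\alpha)m_j}.\tag{9}$$

**Step 2: arms with many failures are dropped.** Suppose arm $b$ has $f$ failures in $n\ge1$ plays, and let $\hat x_b=(f+1)/(n+1)$. Then $\mathbb P_t(x_b\le x)=\mathbb P(\mathrm{Bin}(n+1,x)\ge f+1)$. The binary relative entropy between $y$ and $x$ is at least $(\sqrt y-\sqrt x)^2$, so Chernoff's inequality gives
$$\mathbb P_t\big(|\sqrt{x_b}-\sqrt{\hat x_b}|\ge s\big)\le2e^{-(n+1)s^2}.\tag{10}$$
If $\pi_b>0$, Lemma 4(ii) gives $m_0\le\mathbb E_t\omega_b\le\mathbb P_t(x_b\le\epsilon)+1/T$. Hence $\mathbb P_t(x_b\le\epsilon)\ge2/T$. By (10), $\sqrt{\hat x_b}\le\sqrt\epsilon+\sqrt{\ell/(n+1)}$. Thus an arm is played again only if
$$f+1\le2\epsilon(n+1)+2\ell.\tag{11}$$

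**Step 3: few arms are played twice.** An arm whose only play failed has $\mathbb E_t\omega_b\le1/T<m_0$ and is never played again. Each second play therefore follows a success, and succeeds with probability $2/3$. So at most $3k_0/2$ second plays occur in expectation before $\mathcal B_2$ is complete.

After that, let $I$ be the set of arms played exactly once, which is disjoint from $\mathcal B_2$. By (5), (9) and $S_I\le W$,
$$\pi_I=\mathbb E_t[S_I/W]\le\frac{m_1}{(1-\alpha)m_2}\pi_I+\mathbb P_t(D_2^c).$$
Thus $\pi_I\le5\,\mathbb P_t(D_2^c)$. By (8), the expected number of arms ever played twice is $O(\sqrt T\ell)$.

**Step 4: few plays go to young arms.** Call a played arm *young* if it has been played fewer than $n_0$ times, and *old* otherwise.

Draw each arm's outcome sequence in advance. Under the prior, the number of failures among its first $n$ outcomes is uniform on $\{0,\dots,n\}$. Given the history when an arm is selected for the second time, only its first outcome is known. So each value of this count has conditional probability at most $2/(n+1)$.

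By (11), the arm receives an $(n+1)$-st play with conditional probability at most $4\epsilon+4\ell/(n+1)$. The sum over $n<n_0$ is $O(\ell^3)$. Together with Step 3, this gives
$$\sum_{t<T}\mathbb E\,\pi_{\rm young}=O(\sqrt T\ell^4).\tag{12}$$

**Step 5: new arms are tried only while young arms are being played.** Suppose that $\mathcal B_1$ is complete and $\pi_0\ge1/T$.

By (11), each old arm with $\pi_b>0$ has $\hat x_b\le4\epsilon$. Apply (10) with $s=\sqrt{5\ell/n_0}\le\sqrt\epsilon$. There is an event $O$ with $\mathbb P_t(O^c)\le2T^{-4}$ on which all these arms satisfy
$$T|x_b^2-\hat x_b^2|\le4T(3\sqrt\epsilon)^3s\le\alpha.$$
On $O$, therefore, $s_0\le S_{\rm old}\le e^{2\alpha}s_0$, where $s_0=e^{-\alpha}\sum_{b\text{ old}}\pi_be^{-T\hat x_b^2}$ is determined by the history.

Let $W_0>0$ be the value of $W$, as a function of $S$, at $S=s_0$. The two monotonicity properties in Lemma 4 give
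$$W_0\le W\le S_{\rm young}+e^{2\alpha}W_0\quad\text{on }O.$$
The left inequality, with $\mathbb E_tu\le v$ and $u/W\le1/\pi_0\le T$, gives
$$1=\mathbb E_t[u/W]\le v/W_0+2T^{-3}.$$
The right inequality says that $1-S_{\rm young}/W\le e^{2\alpha}W_0/W$ on $O$. Integrating over $O\cap D_1$ and using (9),
$$\mathbb P_t(O\cap D_1)-\pi_{\rm young}\le\frac{e^{2\alpha}W_0}{(1-\alpha)m_1}\le\frac{e^{2\alpha}(1-6\alpha)}{(1-\alpha)(1-2T^{-3})}\le1-2\alpha.$$
Hence $\pi_{\rm young}+\mathbb P_t(D_1^c)\ge\alpha$. It follows that, whenever $\mathcal B_1$ is complete,
$$\pi_0\le\frac1T+\frac{\pi_{\rm young}+\mathbb P_t(D_1^c)}\alpha.$$
Before $\mathcal B_1$ is complete, at most $2k_0$ arms are tried in expectation. By (8) and (12), the expected number of distinct arms played is $O(\sqrt T\ell^4)$.

**Step 6: counting failures.** An arm played once contributes at most one failure. An arm played $n_b\ge2$ times contributes at most $2\epsilon n_b+2\ell$, by (11) applied just before its last play. Since $\sum_bn_b\le T$, Steps 3 and 5 bound the expected number of failures by
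$$O(\sqrt T\ell^4)+2\epsilon T+2\ell\cdot O(\sqrt T\ell)=O(\sqrt T\log^4T).\qquad∎$$
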